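\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,mdframed,hyperref}
\mdfsetup{frametitlealignment=\centering,leftmargin=23pt,rightmargin=23pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rmin}{r_{\min}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\eps}{\varepsilon}

\title{Transaction Fee Mechanism Design with Far-Sighted Miners:\\
Burning Versus Paying Forward}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
EIP-1559 burns its base fee. A myopic miner behaves the same way if the fee is instead paid to the miners of later blocks. This report separates the two designs for far-sighted miners who, through off-chain agreements, maximize the joint miner--user utility of their blocks.

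Suppose the base fee is paid forward and adjusts at rate $\eta$. Then, up to explicit additive terms, no cartel of any size gains more than an $O(\eta)$ fraction by deviating from myopic mining, and every equilibrium matches the optimal welfare for the target block size. This holds for impatient users with i.i.d.\ demand, and for patient users with worst-case arrivals of bounded-size transactions.

Conversely, take any mechanism with free empty blocks whose prescribed behavior depends only on the chain and the current mempool. Suppose that for all i.i.d.\ demands it is asymptotically efficient and resists off-chain agreements, both by myopic miners and by a miner of some fixed positive hashrate. Then its net burn per block is asymptotically at most zero. If it also runs no deficit, it cannot be incentive compatible both for users and for far-sighted revenue-maximizing miners, even when the maximum block size never binds.
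\end{abstract}

\tableofcontents

\section{TL;DR}

\subsection{A Brief Description of the Problem}

Roughgarden~\cite{R20} proved that EIP-1559 has good incentives within a single block. Miners want to follow the protocol, users usually have an obvious bid, and off-chain agreements (OCAs) are pointless. He also showed that these guarantees survive if base fee revenue is paid forward to future miners.

The base fee links one block to the next, however, and large miners care about future blocks. For longer time scales, \cite[Section~7]{R20} offers only an informal case that collusion is no easier than with first-price auctions. Azouvi et al.~\cite{AGHH} later showed that a minority miner can profit from lowering the base fee. Can a base fee track demand and still withstand far-sighted miners and their OCAs? If so, what must be done with its revenue?

Throughout, the miner of each block is chosen by an unpredictable lottery, and users do not time their transactions strategically. Except in Section~\ref{ss:three}, a miner maximizes the joint utility of its blocks: the value of their transactions, less what the protocol takes.

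\subsection{Five Key Takeaways}

The first three points concern a version of EIP-1559 that pays all base fee revenue forward. They hold for i.i.d.\ impatient demand, and the first two also for worst-case patient demand with bounded-size transactions. We suppress two additive errors here. One is independent of the time horizon, and the other is proportional to the minimum base fee.

\begin{enumerate}
\item A myopic miner earns at least its proportional share of the optimal welfare, whatever the other miners do. Every equilibrium among far-sighted miners is therefore efficient. (Theorem~\ref{t:main}(a,c))

\item If the other miners are myopic, no cartel, even one with all of the hashrate, can improve on myopic mining by more than an $O(\eta)$ fraction. With Ethereum's parameters the bound is $6.3\%$. (Theorem~\ref{t:main}(b))

\item If a constant fraction of the hashrate is myopic and $\eta$ is small, the base fee approximately clears the market in every equilibrium. (Theorem~\ref{t:main}(d))

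\item Returning the revenue is necessary. In the general class of mechanisms of Section~\ref{ss:general}, asymptotic efficiency and long-run resistance to OCAs rule out any net burn. (Theorem~\ref{t:zero})

\item In the same class, no efficient and deficit-free mechanism has the long-run versions of all three of EIP-1559's guarantees, even without congestion. Without congestion, any two are attainable. (Theorem~\ref{t:three} and Remark~\ref{r:two})
\end{enumerate}

\subsection{Organization of Report}

Section~\ref{s:model} sets up the model, and Section~\ref{s:pool} describes the mechanism. Section~\ref{s:analysis} proves the positive results, and Section~\ref{s:alt} the impossibility results. Section~\ref{s:caveats} lists caveats, and Section~\ref{s:conc} concludes. Earlier work is discussed next to the results that it bears on.

\section{Transaction Fee Mechanisms at Longer Time Scales}\label{s:model}

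\subsection{The Basic Model}

There are $N$ blocks, a target block size $T>0$, and a maximum block size $G>T$. Asymptotic notation treats $G/T$ as a constant. A transaction $t$ has a size $g_t>0$ and a value $v_t\in[0,H]$ per unit of gas. The marginal cost of gas to a miner is zero.

Miner $i$ has hashrate $\alpha_i>0$, with $\sum_i\alpha_i=1$. At step $k$ there is a finite mempool $M_k$. Miner $i$ is then selected with probability $\alpha_i$, independently of the demand and of the past. It forms a block $B_k$ from transactions of $M_k$, fake transactions of value zero, and on-chain data such as bids. We write
\[
g(B)=\sum_{t\in B}g_t,\qquad v(B)=\sum_{t\in B}g_tv_t,\qquad s_k=g(B_k).
\]
The protocol sees only the \emph{record} of a block, meaning its transaction sizes and on-chain data. It does not observe values, which transactions are fake, or which blocks share a miner.

\begin{definition}[Dynamic Transaction Fee Mechanism]\label{d:tfm}
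Given the earlier records, a \emph{mechanism} specifies which records of size at most $G$ are valid for block $k$. To each it assigns a \emph{net burn} $q_k\in\mathbb R$: the amount that the protocol takes from the block's users and miner, less the amount that it pays them. A fixed block reward is not counted.
\end{definition}

\subsection{Myopic and Far-Sighted Miners}

An OCA lets a miner and its users choose the on-chain bids freely and settle up off-chain. As in \cite[Section~5.5]{R20}, they then care only about their joint utility.

\begin{definition}[Payoffs]\label{d:payoff}
The \emph{joint utility} of block $k$ is $v(B_k)-q_k$. The \emph{payoff} $U_i$ of miner $i$ is the expected total joint utility of the blocks it mines. A miner is \emph{myopic} if it always maximizes the joint utility of the current block. The \emph{welfare} is $\E\sum_k v(B_k)$.
\end{definition}

A general strategy may be randomized and may depend on the entire past, including who mined each block. A cartel is treated as one miner with its members' combined hashrate.

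\begin{definition}[Equilibrium]
A strategy profile is an \emph{equilibrium} if each miner either is myopic or cannot increase its payoff by changing its strategy.
\end{definition}

Every Nash equilibrium qualifies, including those that sustain collusion by threats.

\subsection{Demand and the Ideal Outcome}\label{ss:demand}

For a mempool $M$ and a price $r\ge 0$, define
\begin{equation}\label{eq:lambda}
\Lambda(M,r):=rT+\max_{B\subseteq M,\ g(B)\le G}\bigl(v(B)-r\,g(B)\bigr).
\end{equation}
We consider two models of demand. The miners may know the distributions or the arrival sequence below, but the protocol does not.

\paragraph{Impatient users.}
The mempools are independent, and $M_k$ is drawn at step $k$ from a finitely supported distribution $F_k$. Excluded transactions leave. Let $\OPT(F)$ be the largest expected value of a randomized rule that selects at most $G$ gas from $M\sim F$, and at most $T$ gas in expectation. By linear programming duality,
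\begin{equation}\label{eq:dualI}
\OPT(F)=\min_{p\ge0}\ \E_{M\sim F}\,\Lambda(M,p).
\end{equation}
The minimizers are the \emph{market-clearing prices}, and they lie in $[0,H]$. Fix one for each distribution, and let $p_k$ be the one for $F_k$. Set
\[
\OPT:=\sum_k\OPT(F_k),\qquad D:=p_1+\sum_{k<N}(p_{k+1}-p_k)^+.
\]
Thus $D$ is the total rise of the market-clearing price. With i.i.d.\ demand, $D\le H$.

\paragraph{Patient users.}
There is an arbitrary finite set of transactions, each of size at most $G-T$. Transaction $t$ enters the mempool at step $a_t$ and stays, with the same value, until it is included. Let $\OPT$ be the value of the best offline fractional schedule that uses at most $T$ gas per block. By duality,
\begin{equation}\label{eq:dualP}
\OPT=\min_{0\le p_1\le\cdots\le p_N}\Bigl(T\sum_kp_k+\sum_tg_t(v_t-p_{a_t})^+\Bigr).
\end{equation}
(Dual prices can be taken nondecreasing, because replacing $p_k$ by $\min_{l\ge k}p_l$ preserves feasibility.) Fix a minimizer with $p_N\le H$, and set $D:=H$.

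In both models, $T\sum_kp_k\le\OPT$.

\section{The Pooled Mechanism}\label{s:pool}

\subsection{The Nuts and Bolts}

Fix a rate $\eta\in(0,1)$, a floor $\rmin\in(0,H]$, and a ceiling $\rmax\ge(1+\eta(G-T)/T)H$.

\begin{mdframed}[frametitle={The Pooled Mechanism}]
\begin{enumerate}
\item Transactions in block $k$ pay a base fee $r_k$ per unit of gas. Tips and fee caps work as in EIP-1559.
\item The base fee starts at $r_1=\rmin$ and follows the EIP-1559 rule
\begin{equation}\label{eq:update}
r_{k+1}=\max\Bigl\{\rmin,\ r_k\Bigl(1+\eta\,\frac{s_k-T}{T}\Bigr)\Bigr\}.
\end{equation}
A block is valid if $s_k\le G$ and $r_{k+1}\le\rmax$.
\item The miner of block $k$ receives $r_kT$, regardless of the block's contents. The net burn is therefore $q_k=r_k(s_k-T)$.
\end{enumerate}
\end{mdframed}

The ceiling never constrains a myopic miner. If $r_k\le H$, every block of size at most $G$ is valid, and if $r_k>H$, the empty block is optimal. So a myopic miner's joint utility at step $k$ is exactly $\Lambda(M_k,r_k)$. Because the payment $r_kT$ is fixed by history, the single-block guarantees of EIP-1559 carry over as in \cite[Section~8.3]{R20}.

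\subsection{Where the Money Comes From}

Think of $P_k:=r_kT/\eta$ as the balance of a pool. Each block deposits its base fees, and its miner withdraws $\eta P_k=r_kT$. Multiplying \eqref{eq:update} by $T/\eta$ gives
\[
P_{k+1}=P_k+q_k+\tau_k,\qquad 0\le\tau_k\le T\rmin,
\]
where the top-up $\tau_k$ is positive only when the floor binds. Since $P_{N+1}\ge P_1$,
\begin{equation}\label{eq:budget}
\sum_kq_k\ \ge\ -NT\rmin .
\end{equation}
Apart from the floor, then, miners are paid out of past base fees.\footnote{Fee pools are an old idea. Rosenfeld~\cite{Ros} proposed one for Bitcoin. Buterin~\cite{FAQ} suggested pooling half of the base fees to discourage manipulation, and has also related the update rule to an automated market maker~\cite{AMM}. The contribution here is the analysis.}

\begin{remark}[The Update Rule Is Forced]
Ignore the floor and ceiling, and consider any rule $r_{k+1}=r_k\zeta(s_k)$ with $\zeta>0$. Suppose the pool balance is a function $P$ of the base fee, so that $P(r\zeta(s))-P(r)=r(s-T)$ for all $r$ and $s$. Blocks of sizes $s$ and $0$ lead to the same base fee in either order. Hence $(s-T)-\zeta(s)T=-T+\zeta(0)(s-T)$. This says that $\zeta(s)=1+\eta(s-T)/T$ with $\eta=1-\zeta(0)$, which is the EIP-1559 rule.
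\end{remark}

\subsection{What Goes Wrong with a Burn}

The next example is in the spirit of the attacks in \cite{R20,AGHH}.

\begin{example}[A Partial Burn Invites Manipulation]\label{ex:burn}
Pay the miner only $(1-\lambda)r_kT$, so that $\lambda=1$ is EIP-1559. Let every mempool hold $(1+\xi)T\le G$ gas of small impatient transactions of value $1$, where $0<\xi<\alpha/2$. With myopic miners the base fee eventually stays in $[1-\eta,1+\eta\xi]$. A block then has joint utility at most $(1-\lambda+2\eta)T$.

Now let a miner of hashrate $\alpha$ always include $(1-2\xi/\alpha)T$ gas. Given any history, the expected block size is at most $(1-\xi)T$. So $\E r_{k+1}\le(1-\eta\xi)\E r_k+\eta\rmin$, and $\E r_k\le\rmin/\xi$ for all $k$. The miner earns at least $(1-2\xi/\alpha)(1-\rmin/\xi)T$ per block that it mines. When $\eta$, $\xi/\alpha$ and $\rmin/\xi$ are small, its earnings rise from about $(1-\lambda)T$ to about $T$.
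\end{example}

\section{Formal Analysis of the Pooled Mechanism with Far-Sighted Miners}\label{s:analysis}

\subsection{The Main Guarantee}

Let $L:=\ln\bigl(1+\frac{\eta G}{(1-\eta)T}\bigr)$, and define
\[
\kappa:=\frac{G}{TL}\ln\frac1{1-\eta}-1,\qquad
S:=\frac GL\ln\frac{\rmax}{\rmin},\qquad
\Delta:=\kappa\cdot\OPT+SD+NT\rmin .
\]
Concavity of the logarithm gives $\kappa\ge0$. The inequalities $\frac{x}{1+x}\le\ln(1+x)\le x$ give
\[
\kappa\le\frac{\eta G}{(1-\eta)T},\qquad S\le\Bigl(\frac T\eta+G\Bigr)\ln\frac{\rmax}{\rmin}.
\]

For impatient users, define the \emph{pricing error} $e_k(r):=\E_{M\sim F_k}\Lambda(M,r)-\OPT(F_k)$. It is convex and nonnegative, and it vanishes exactly at the market-clearing prices.

\begin{theorem}[The Pooled Mechanism Withstands Far-Sighted Miners]\label{t:main}
In both demand models of Section~\ref{ss:demand}, with the payoffs of Definition~\ref{d:payoff} and any hashrates, the pooled mechanism has the following properties.
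\begin{itemize}
\item[(a)] A myopic miner $i$ has payoff at least $\alpha_i\OPT$, whatever the other miners do.
\item[(b)] If all miners outside a cartel of hashrate $\alpha\in(0,1]$ are myopic, the cartel's payoff is at most $\alpha(\OPT+\Delta)$. It therefore gains at most $\alpha\Delta$ over mining myopically.
\item[(c)] Every equilibrium has welfare at least $\OPT-NT\rmin$.
\item[(d)] With impatient users, every equilibrium in which a fraction $\phi>0$ of the hashrate is myopic satisfies $\E\sum_ke_k(r_k)\le\Delta/\phi$.
\end{itemize}
\end{theorem}

For $\eta=\frac18$ and $G=2T$ we have $\kappa<0.063$. The error can also be made to vanish. With i.i.d.\ or patient demand, taking $\eta=N^{-1/2}$, $\rmin=H/N$ and the smallest allowed $\rmax$ gives $\Delta=O(HT\sqrt N\log N)$.

The proof shows that what the miners can guarantee separately nearly exhausts what they can earn together.

\begin{remark}[Guaranteed Utilities]
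Deriving efficiency and collusion-resistance from individual guarantees is the method of Cs\'oka and coauthors~\cite{Cs21,CLRT,Cs25}. Their mechanisms collect reports from a known set of agents. Ours sees only block sizes and knows nothing about who the miners are. The economic intuition goes back to Hahn~\cite{Hahn}: a large firm has no reason to move the price of permits if it is endowed with as many as it would use at the competitive price.
\end{remark}

\subsection{What a Myopic Miner Can Guarantee}

\begin{lemma}[Myopic Opportunities Cover the Optimum]\label{l:lower}
Under every strategy profile, $\E\sum_k\Lambda(M_k,r_k)\ge\OPT$.
\end{lemma}

For impatient users this is immediate. The base fee $r_k$ is independent of $M_k$, so
\begin{equation}\label{eq:err}
\E\sum_k\Lambda(M_k,r_k)=\OPT+\E\sum_ke_k(r_k)\ge\OPT .
\end{equation}
A wrong base fee can only help a myopic miner. If it is low, gas is cheap, and if it is high, the payment $r_kT$ is large.\footnote{For the view of the base fee as a dual variable, see Angeris et al.~\cite{ADM}.}

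Patient users are harder, because the other miners now influence the mempool as well as the base fee.

\begin{proof}[Proof of Lemma~\ref{l:lower} for patient users]
We prove the inequality for every sequence of valid blocks, by building a dual solution from the sequence.

Let $z_k$ be the smallest $z\ge0$ such that the transactions of $M_k$ with value above $z$ have total size at most $T$. If $z_k>0$, those with value at least $z_k$ have total size more than $T$. Define
\[
y_k:=\max\{r_k,z_k\},\qquad m_k:=\min_{k\le l\le N}y_l .
\]
The $m_k$'s are positive and nondecreasing.

\emph{Step 1: a single block.} We claim that for every $B\subseteq M_k$ and every $s$ with $g(B)\le s\le G$,
\begin{equation}\label{eq:one}
\Lambda(M_k,r_k)\ \ge\ m_kT+\sum_{t\in B}g_t(v_t-m_k)^+-(s-T)(r_k-m_k)^+ .
\end{equation}
By \eqref{eq:lambda}, every $B'\subseteq M_k$ with $g(B')\le G$ satisfies
\[
\Lambda(M_k,r_k)\ \ge\ m_kT+\sum_{t\in B'}g_t(v_t-m_k)+(g(B')-T)(m_k-r_k).
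\]
Start with $B'=\{t\in B:v_t\ge m_k\}$. If $r_k\ge m_k$, this choice gives \eqref{eq:one}. If $r_k<m_k$, then $z_k=y_k\ge m_k>0$. We can therefore add transactions of value at least $m_k$ to $B'$, one at a time, for as long as $g(B')<T$. Each has size at most $G-T$, so the final set has $T\le g(B')\le G$. The last term above is then nonnegative, and \eqref{eq:one} follows.

\emph{Step 2: summing over blocks.} Call $k$ a \emph{checkpoint} if $m_k=y_k$. Step $N$ is a checkpoint, and $m_k=m_{k+1}$ whenever $k$ is not one.

At a checkpoint we have $r_k,z_k\le m_k$. There we apply \eqref{eq:one} with $B=\{t\in M_k:v_t>m_k\}$ and $s=T$; note that $(r_k-m_k)^+=0$. At every other step we apply it with $B=B_k\cap M_k$ and $s=s_k$.

Consider a transaction $t$ with $v_t>m_{a_t}$, and let $b$ be the first checkpoint with $b\ge a_t$. The number $m_k$ is constant for $a_t\le k\le b$. Either $t$ is included before step $b$, or it belongs to $M_b$. In both cases it contributes $g_t(v_t-m_{a_t})$ to at least one of our inequalities. Adding them up and using \eqref{eq:dualP},
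\begin{equation}\label{eq:sum}
\sum_k\Lambda(M_k,r_k)\ \ge\
\underbrace{T\sum_km_k+\sum_tg_t(v_t-m_{a_t})^+}_{\ge\,\OPT}
-\sum_k(s_k-T)(r_k-m_k)^+ .
\end{equation}

\emph{Step 3: the last sum is at most zero.} Checkpoints contribute nothing to it. Take a maximal run $a,\ldots,b-1$ of other steps, so that $b$ is a checkpoint and $m_a=\cdots=m_b=:m$. Let
\[
\Phi(r):=\int_0^r\Bigl(1-\frac mx\Bigr)^+dx .
\]
This function is convex and nonnegative, and it is zero on $[0,m]$. By \eqref{eq:update}, $s_k-T\le\frac T\eta\cdot\frac{r_{k+1}-r_k}{r_k}$. Hence
\[
(s_k-T)(r_k-m)^+\le\frac T\eta\,\Phi'(r_k)(r_{k+1}-r_k)\le\frac T\eta\bigl(\Phi(r_{k+1})-\Phi(r_k)\bigr).
\]
The run contributes at most $\frac T\eta(\Phi(r_b)-\Phi(r_a))$. This is at most zero because $r_b\le m$.
\end{proof}

\begin{remark}[Earlier Bounds for Patient Users]
Babaioff and Nisan~\cite{BN} prove that the exponential variant of EIP-1559, given some extra blocks, obtains a $1-\eta$ fraction of the optimal welfare. They assume that every block contains a maximal set of eligible transactions. Ben Eliezer and Nisan~\cite{BEN} treat multiple resources with myopic builders. Both assumptions exclude a miner who withholds transactions in order to move the base fee. Lemma~\ref{l:lower} allows arbitrary valid blocks.
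\end{remark}

\subsection{What All Miners Together Can Earn}

\begin{lemma}[Block Sizes]\label{l:size}
Any $n$ consecutive valid blocks have total size at most $(1+\kappa)Tn+S$.\footnote{This overshoot of the linear update rule, about $6.27\%$ for Ethereum, was identified by Leonardos et al.~\cite{LRMP}.}
\end{lemma}

\begin{proof}
By \eqref{eq:update} and concavity on $[0,G]$,
\[
\ln\frac{r_{k+1}}{r_k}\ge\ln\Bigl(1-\eta+\frac{\eta s_k}T\Bigr)\ge\ln(1-\eta)+\frac{Ls_k}{G}.
\]
Over consecutive blocks, the left-hand side sums to at most $\ln(\rmax/\rmin)$. Rearranging gives the claim.
\end{proof}

\begin{lemma}[Total Payoff]\label{l:upper}
Under every strategy profile, the welfare is at most $(1+\kappa)\OPT+SD$, and $\sum_iU_i\le\OPT+\Delta$.
\end{lemma}

\begin{proof}
With impatient users, $v(B_k)\le\Lambda(M_k,p_k)+p_k(s_k-T)$. With patient users,
\[
v(B_k)\le\sum_{t\in B_k\cap M_k}g_t(v_t-p_{a_t})^++p_ks_k,
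\]
because $p_{a_t}\le p_k$ for $t\in M_k$. By \eqref{eq:dualI} or \eqref{eq:dualP}, the welfare is at most $\OPT+\E\sum_kp_k(s_k-T)$.

For $x\ge0$, let $\nu(x)$ be the number of maximal intervals in $\{k:p_k>x\}$. Then $\int_0^\infty\nu(x)\,dx\le D$. Applying Lemma~\ref{l:size} to each interval,
\[
\sum_kp_k(s_k-T)=\int_0^\infty\sum_{k:\,p_k>x}(s_k-T)\,dx\le\kappa T\sum_kp_k+SD\le\kappa\OPT+SD .
\]
Finally, $\sum_iU_i$ equals the welfare less $\E\sum_kq_k$, so \eqref{eq:budget} gives the second claim.
\end{proof}

\subsection{Putting the Bounds Together}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Given a strategy profile, let $X:=\E\sum_k\Lambda(M_k,r_k)$. The lottery at step $k$ is independent of $(M_k,r_k)$. So every miner has $U_i\le\alpha_iX$, with equality if it is myopic. Part (a) now follows from Lemma~\ref{l:lower}.

For (b), let $U$ be the cartel's payoff. We have $U\le\alpha X$, and Lemma~\ref{l:upper} gives $U+(1-\alpha)X\le\OPT+\Delta$. Therefore
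\[
U=\alpha U+(1-\alpha)U\le\alpha\bigl(U+(1-\alpha)X\bigr)\le\alpha(\OPT+\Delta).
\]

For (c), every miner is myopic or could switch to being so. Part (a) thus gives $U_i\ge\alpha_i\OPT$ for all $i$. By \eqref{eq:budget}, the welfare is $\sum_iU_i+\E\sum_kq_k\ge\OPT-NT\rmin$.

For (d), the myopic miners earn $\phi X$ and the others at least $(1-\phi)\OPT$. Lemma~\ref{l:upper} gives $\phi(X-\OPT)\le\Delta$, and \eqref{eq:err} completes the proof.
\end{proof}

\subsection{Extensions}

The $\ell$-smoothed mechanism of \cite[Section~8.3]{R20} splits each block's base fees among the miners of the next $\ell$ blocks. Give it the base fee and validity rules of Section~\ref{s:pool}.

\begin{corollary}[Guarantees for $\ell$-Smoothing]
Let $Z:=NT\rmin+\ell G\rmax$. In both demand models, under the $\ell$-smoothed mechanism, a myopic miner $i$ earns at least $\alpha_i(\OPT-Z)$. A cartel of hashrate $\alpha$ facing myopic miners earns at most $\alpha(\OPT+\Delta)$. Every equilibrium has welfare at least $\OPT-Z$.
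\end{corollary}

\begin{proof}
Let $R_k$ be the amount paid forward to block $k$, which is fixed before that block's lottery. At most $\ell G\rmax$ remains undistributed at the end. Since $\sum_kr_k(s_k-T)\ge-NT\rmin$, we have $\sum_kR_k\ge\sum_kr_kT-Z$. Hence $X':=\E\sum_k(\Lambda(M_k,r_k)-r_kT+R_k)\ge\OPT-Z$. The total net burn is nonnegative, so the payoffs sum to at most the welfare. Now repeat the proof of (a)--(c) with $X'$ in place of $X$.
\end{proof}

\begin{remark}[Deadlines and Decaying Values]
Suppose arrivals are i.i.d.\ from $F$, and a waiting transaction loses value in an arbitrary way. Suppose also that the transactions of any one batch that are worth more than the market-clearing price $p$ fit in a block. Then (a)--(c) hold with $\OPT=N\cdot\OPT(F)$ and $D=p$. Lemma~\ref{l:lower} holds because $M_k$ contains the fresh batch. Lemma~\ref{l:upper} holds because $\sum_kv(B_k)\le\sum_tg_t(v_t-p)^++p\sum_ks_k$, where the first sum on the right uses initial values and has expectation $\OPT-NpT$.
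\end{remark}

\begin{remark}[Price-Setting Miners]
With impatient users, the proofs use only that $v(B)$ is a function of the real transactions in $B$ and lies between $0$ and $H$ times their size. We may therefore replace it by the revenue from selling $B$ at a single all-in price, as in \cite[Section~7]{R20}, and redefine $\OPT$ accordingly. Part (b) then says that a far-sighted cartel of price-setters gains at most $\alpha\Delta$ over myopic price-setting. A miner still has monopoly power within its own block, an issue studied by Ganesh et al.~\cite{GTW}.
\end{remark}

\section{Alternative Designs}\label{s:alt}

Example~\ref{ex:burn} defeats one way of burning fees. Could another mechanism do better, perhaps by using bids, long histories, or statistical tests for manipulation?

\subsection{A General Class of Mechanisms}\label{ss:general}

In this section $T$ and $G$ are integers and all transactions have size $1$. Users are impatient, and a mempool is a list of values drawn i.i.d.\ from a finitely supported distribution $F$. Let $V_M(s)$ be the sum of the $s$ largest values in $M$, padded with zeros. Using an OCA and fake transactions, a miner with mempool $M$ can produce any valid record of size $s$ with a block of value $V_M(s)$.

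We allow any mechanism in the sense of Definition~\ref{d:tfm}, together with a \emph{prescribed behavior} $\sigma$. The map $\sigma$ takes the earlier records and the current mempool to a finitely supported distribution over valid blocks. Both may depend on $N$ and on the hashrate $\alpha$ below, but not on $F$.

When all miners follow $\sigma$, let $W(F)$, $Q(F)$ and $u(F)=W(F)-Q(F)$ denote the expected value, net burn and joint utility of a uniformly random block.

\begin{definition}[Efficiency]
A mechanism is \emph{$(\rho,\eps)$-efficient} if, for every $F$, it has $W(F)\ge\rho\,\OPT(F)-\eps HG$ and expected average block size at most $T+\eps G$.
\end{definition}

\begin{definition}[Long-Run OCA-Proofness]\label{d:oca}
A mechanism is \emph{$(\alpha,\eps)$-OCA-proof} if:
\begin{itemize}
\item[(i)] an empty block is always valid and has net burn at most zero;
\item[(ii)] $\sigma$ always maximizes the joint utility of the current block; and
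\item[(iii)] for every $F$, when the other miners follow $\sigma$, a miner of hashrate $\alpha$ gains at most $\alpha N\cdot\eps HG$ by deviating from $\sigma$.
\end{itemize}
\end{definition}

Condition (ii) is single-block OCA-proofness, and EIP-1559 satisfies (i) and (ii). By Theorem~\ref{t:main} and Lemma~\ref{l:size}, the pooled mechanism can be made $(1,\eps)$-efficient and $(\alpha,\eps)$-OCA-proof for all $\alpha$ at once, with $\eps=O(\log N/\sqrt N)$.

\subsection{Efficient Long-Run OCA-Proof Mechanisms Cannot Burn Fees}

\begin{theorem}[Zero-Burn Theorem]\label{t:zero}
Let $\alpha,\eps,\rho\in(0,1]$. Every $(\rho,\eps)$-efficient and $(\alpha,\eps)$-OCA-proof mechanism satisfies, for every $F$,
\[
Q(F)\ \le\ (1-\rho)\,\OPT(F)+\frac{9\eps^{1/4}}{\alpha}\,HG .
\]
\end{theorem}

For $\rho=1$ and any fixed $\alpha$, the bound tends to zero with $\eps$. More generally, the fraction of the optimum that is burned is asymptotically at most the fraction that is lost in the worst case.

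The idea is that a miner who shades all values slightly is indistinguishable from a slight drop in demand. Chaining such deviations connects $F$ to a market with almost no demand, where there is almost nothing to burn. This resembles the envelope argument of Myerson~\cite{Mye}, with the whole market as the bidder. The difficulty is that the deviator controls only an $\alpha$ fraction of the blocks, and the mechanism may treat those blocks differently.

\begin{proof}
Rescale money so that $HG=1$. As in Lemma~\ref{l:upper}, the bound on the average block size gives $W(F)\le\OPT(F)+\eps$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
u(F)\ \ge\ \rho\,\OPT(F)-8\eps^{1/4}/\alpha .
\end{equation}
Conditions (i) and (ii) give $u\ge0$ for every distribution. Since $\OPT(F)\le1$, we may assume $\eps\le\frac14$. Put
\[
\delta:=\sqrt\eps,\qquad\gamma:=1-\delta\ge\tfrac12,\qquad\beta:=1-\alpha\delta .
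\]
Let $F_n$ be the distribution of $\gamma^JM$, where $M\sim F$ and $J\sim\mathrm{Bin}(n,\alpha)$ are independent and the factor scales every value. Then $F_0=F$ and $\E\gamma^J=\beta^n$. Selecting transactions as the optimal rule for $F$ would shows that $\OPT(F_n)\ge\beta^n\OPT(F)$.

\emph{Step 1: one deviation.} Fix $n$ and consider the following experiment for each $j\ge0$. Pick $k$ uniformly, and generate $k-1$ blocks using $\sigma$ under the demand $F_{n+1}$. Then draw $M\sim F$ independently and apply $\sigma$ to $\gamma^jM$. If the resulting block has size $s$ and net burn $q_k$, set
\[
a(j):=\E\,V_M(s)\in[0,1],\qquad q(j):=\E\,q_k,\qquad h(j):=\gamma^ja(j)-q(j).
\]
By (ii), the block has value $\gamma^jV_M(s)$. With $J\sim\mathrm{Bin}(n,\alpha)$, write $A:=\E[\gamma^Ja(J)]$ and $A':=\E[\gamma^Ja(J+1)]$. Then
\begin{equation}\label{eq:next}
u(F_{n+1})=(1-\alpha)\E h(J)+\alpha\E h(J+1),\qquad W(F_{n+1})=(1-\alpha)A+\alpha\gamma A'.
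\end{equation}

Suppose the true demand is $F_n$. Let a miner of hashrate $\alpha$ scale each of its mempools by $\gamma$, publish the record that $\sigma$ prescribes for the result, and fill it with its most valuable transactions. The mempools fed to $\sigma$ are now i.i.d.\ from $F_{n+1}$, so the records are distributed exactly as under the demand $F_{n+1}$. Each block's miner and mempool are independent of the earlier records. Condition (iii) therefore gives
\begin{equation}\label{eq:dev}
u(F_n)+\eps\ \ge\ \E\bigl[\gamma^Ja(J+1)-q(J+1)\bigr]=\E h(J+1)+\delta A'.
\end{equation}

A miner with mempool $\gamma^{j+1}M$ could publish the record prescribed for $\gamma^jM$. So (ii) gives $h(j+1)\ge h(j)-\delta\gamma^ja(j)$. By \eqref{eq:next}, $u(F_{n+1})\le\E h(J+1)+(1-\alpha)\delta A$. Combining this with \eqref{eq:dev},
\begin{equation}\label{eq:step}
u(F_n)-u(F_{n+1})+\eps\ \ge\ \delta\bigl(A'-(1-\alpha)A\bigr)\ \ge\ \alpha\delta\,W(F_{n+1})-\delta(1-\alpha^2)(A-A').
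\end{equation}
The second inequality uses $W(F_{n+1})\le(1-\alpha)A+\alpha A'$.

\emph{Step 2: the deviator's blocks blend in.} We claim that
\begin{equation}\label{eq:blend}
(1-\alpha^2)(A-A')\le\frac{\beta^{n+1}}{\sqrt{\alpha(n+1)}} .
\end{equation}
This is trivial for $\alpha=1$. Otherwise let $\theta:=\alpha\gamma/\beta$, and let $b_j$ be the probability that $\mathrm{Bin}(n,\theta)$ equals $j$. Then $\gamma^j\Pr[J=j]=\beta^nb_j$. For $Y\sim\mathrm{Bin}(n+1,\theta)$, direct calculation gives
\[
b_j-b_{j-1}=\Pr[Y=j]\cdot\frac{(n+1)\theta-j}{(n+1)\theta(1-\theta)} .
\]
We have $0\le a(j)\le1$, and $\E(\E Y-Y)^+$ is at most half the standard deviation of $Y$. Hence
\[
A-A'=\beta^n\sum_{j=0}^{n+1}(b_j-b_{j-1})\,a(j)
\le\frac{\beta^n}{2\sqrt{(n+1)\theta(1-\theta)}}
=\frac{\beta^{n+1}}{2\sqrt{(n+1)\alpha\gamma(1-\alpha)}} .
\]
Since $(1+\alpha)\sqrt{1-\alpha}\le\sqrt2\le2\sqrt\gamma$, the claim follows.

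\emph{Step 3: chaining.} Sum \eqref{eq:step} over $0\le n<n^*:=\lceil\eps^{-3/4}\rceil$. Using \eqref{eq:blend}, $u(F_{n^*})\ge0$ and $W(F_n)\ge\rho\beta^n\OPT(F)-\eps$, we obtain
\[
u(F)\ \ge\ \rho\,\OPT(F)\,(\beta-\beta^{n^*+1})-2n^*\eps-\frac{\delta}{\sqrt\alpha}\sum_{n\ge1}\frac{\beta^n}{\sqrt n}.
\]
Here $\beta\ge1-\eps^{1/4}$, $\ \beta^{n^*+1}\le1/(\alpha\delta n^*)\le\eps^{1/4}/\alpha$, and $2n^*\eps\le4\eps^{1/4}$. The last term subtracted is at most
\[
\frac\delta{\sqrt\alpha}\int_0^\infty\frac{e^{-\alpha\delta x}}{\sqrt x}\,dx=\frac{\sqrt{\pi\delta}}{\alpha}\le\frac{2\eps^{1/4}}\alpha .
\]
These four bounds give \eqref{eq:goal}.
\end{proof}

\begin{remark}[Zero Burn Versus Zero Miner Revenue]
Chung and Shi~\cite{CS} prove that a single-block mechanism that is incentive compatible for users, and resists collusion between the miner and one user, must withhold all fees from the block's miner. Their model does not distinguish among uses of the withheld fees. Theorem~\ref{t:zero} does: under its hypotheses, an efficient mechanism must return essentially all of them.
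\end{remark}

\subsection{The Three Guarantees Cannot All Hold in the Long Run}\label{ss:three}

A miner that makes no OCAs cares about its own revenue, which can differ from the joint utility. Within an uncongested block, EIP-1559 is safe against both kinds of miners and is also easy for users. We now show that this combination has no long-run analog.

Suppose that users report values and $\sigma$ is applied to the reports. The records determine a payment for each included transaction, between zero and its reported value, and excluded transactions pay nothing. A miner's \emph{revenue} from a block is the real users' total payment less the net burn. Call a mechanism:
\begin{itemize}
\item \emph{user incentive compatible (UIC)} if, for all earlier records and all other reports, a truthful report maximizes a user's expected value less payment;
\item \emph{$(\alpha,\eps)$-miner incentive compatible (MIC)} if, for every $F$, when users are truthful and the other miners follow $\sigma$, a miner of hashrate $\alpha$ gains at most $\alpha N\cdot\eps HG$ in expected revenue by adding fake transactions or changing the allocation;
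\item \emph{$\eps$-solvent} if $Q(F)\ge-\eps HG$ for every $F$.
\end{itemize}

\begin{theorem}[A Long-Run Impossibility Without Congestion]\label{t:three}
For every $\alpha\in(0,1]$ and all integers $G>T\ge1$, there is an $\eps>0$ such that, for every $N$, no $(1,\eps)$-efficient and $\eps$-solvent mechanism is UIC, $(\alpha,\eps)$-MIC and $(\alpha,\eps)$-OCA-proof. This holds even if the properties are required only for mempools of at most $G$ transactions.
\end{theorem}

\begin{proof}
Suppose such a mechanism exists, and scale so that $H=1$. We write $o(1)$ for terms that vanish with $\eps$, uniformly in $N$ and in the mechanism.

Let $\xi:=\alpha/100$. Under $F_{\rm low}$ there are $T$ \emph{regular} users with independent values. Each value is $\frac18$ with probability $\xi/(4T)$, is $\frac12$ with probability $\xi/(4T)$, and is $1$ otherwise. Under $F_{\rm high}$ there is also, independently with probability $\xi$, one \emph{extra} user of value $1$.

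Under either distribution, consider a random regular user in a random block. Let $x(v)$ and $w(v)$ be its inclusion probability and expected payment given that its value is $v$. Its value is independent of the earlier records and of the other users. So UIC gives $v\,x(v)-w(v)\ge v\,x(v')-w(v')$ for all $v,v'\in\{\frac18,\frac12,1\}$.

\emph{Revenue is low under $F_{\rm low}$.} The optimum includes everyone, so efficiency forces $x(\frac18)=1-o(1)$. By UIC, $x(1)-w(1)\ge\frac78x(\frac18)$, and so $w(1)\le\frac18+o(1)$. Users of lower value pay at most $\xi/4$ per block in expectation. By solvency, the revenue per block is at most $0.13T+o(1)$.

\emph{Revenue is high under $F_{\rm high}$.} The expected number of value-$1$ users is $T+\xi/2$, so $\OPT(F_{\rm high})=T$. The average block has value at least $T-o(1)$ and size at most $T+o(1)$, which forces $x(\frac12)=o(1)$. By UIC, $\frac12x(1)-w(1)\le\frac12x(\frac12)$, and so $x(1)-w(1)\le\frac12+o(1)$. The regular users thus have total expected utility at most $T/2+o(1)$ per block.

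The proof of Theorem~\ref{t:zero} uses only rescalings of the given mempools, so it applies here. By \eqref{eq:goal}, $u(F_{\rm high})\ge T-o(1)$. By Definition~\ref{d:oca}(ii), the extra user adds at most $1$ to a block's joint utility. Blocks without an extra user therefore have expected joint utility at least $T-\xi-o(1)$. User utilities are nonnegative, so these blocks have expected revenue at least
\[
T-\xi-\frac{T}{2(1-\xi)}-o(1)\ \ge\ 0.48T-o(1).
\]

\emph{The deviation.} Under $F_{\rm low}$, let a miner of hashrate $\alpha$ append a fake report of $1$ with probability $\frac1{100}$ in each of its blocks, and then follow $\sigma$. The records are distributed exactly as under $F_{\rm high}$. The miner's blocks without a fake report earn at least $0.48T-o(1)$ on average. In its other blocks, the net burn is at most the reported value of the block, by Definition~\ref{d:oca}(i,ii). These blocks therefore earn at least $-(T+1)\ge-2T$. The miner's average revenue per block is at least
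\[
0.99\cdot0.48T-0.02T-o(1)\ \ge\ 0.45T-o(1),
\]
compared with at most $0.13T+o(1)$ from following $\sigma$. For small $\eps$ this contradicts $(\alpha,\eps)$-MIC.
\end{proof}

\begin{remark}[Any Two Are Attainable]\label{r:two}
On mempools of at most $G$ transactions, each pair of properties can be combined with efficiency and solvency, for all $\alpha$ and with $\eps=O(\log N/\sqrt N)$. In each case $\sigma$ includes the reports that are at least the base fee.
\begin{itemize}
\item The pooled mechanism in which users pay the base fee is UIC and OCA-proof.
\item The pooled mechanism in which users pay their reports is MIC and OCA-proof, because revenue then equals joint utility.
\item The mechanism in which users pay the base fee and all of it is burned is UIC and MIC, because no block yields positive revenue.
\end{itemize}
The single-block impossibility of Chung et al.~\cite{CRS} relies on contention for a finite block, and EIP-1559 escapes it whenever the maximum block size does not bind. Theorem~\ref{t:three} closes this escape for far-sighted miners.
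\end{remark}

\section{Caveats}\label{s:caveats}

Theorem~\ref{t:main} concerns miners who internalize the value of their own blocks and have equal access to that value. It does not stop a miner who collects only on-chain revenue from inflating the base fee. By Theorem~\ref{t:three}, some such weakness is unavoidable.\footnote{There is no conflict with Azouvi et al.~\cite{AGHH}, who argue that Buterin's pool does not stop their attack. That pool returns only half of the fees, and their miner does not bear the lost surplus of the users it excludes.} The model also omits forks, advance knowledge of the lottery, and strategic timing by users.

The benchmark $\OPT$ uses $T$ gas per block, while the chain may average up to $(1+\kappa)T$ in the long run. Lowering $\eta$ shrinks this gap but increases the cost $SD$ of tracking demand. Paying fees forward also makes it cheaper for a large miner to flood the network, since it recovers its share of what it spends.

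Finally, Theorem~\ref{t:zero} is informative only when $\eps$ is small compared with $\alpha^4$. It leaves room for a burn if all miners are small and modest gains from manipulation are tolerated. We do not know the optimal dependence on $\alpha$ and $\eps$.

\section{Conclusions}\label{s:conc}

Within a single block, burning the base fee and paying it forward create the same incentives, and the choice between them looks like one about who should receive the money. With far-sighted miners who make off-chain agreements, the choice determines whether the mechanism can be manipulated. In the demand models studied here, paying the fee forward under EIP-1559's own update rule leaves cartels little to gain and makes every equilibrium essentially efficient (Theorem~\ref{t:main}). In the class of Section~\ref{ss:general}, no efficient mechanism with a substantial net burn can make those gains vanish (Theorem~\ref{t:zero}). A designer who also wants easy fee estimation must decide which kind of far-sighted miner to defend against (Theorem~\ref{t:three}).

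\end{document}
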